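# Solution Selection without Viscosity: Approximating Nonexpansive Retractions by the Limits of Proximal, Gradient, and Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a viscosity term, the proximal point algorithm, the gradient method, and alternating projections send each starting point to a solution, and this limit map is a nonexpansive retraction onto the solution set. We prove an approximate converse. Given a nonexpansive retraction of a real Hilbert space onto a set $\Theta$, a bounded set of starting points, and $\varepsilon>0$, we construct one smooth convex function on a larger Hilbert space whose set of minimizers is $\Theta$ and whose limit map is within $\varepsilon$ of the retraction at those starting points. In a separable infinite-dimensional space, the pointwise closure of the proximal limit maps is exactly the set of nonexpansive retractions. We also show that two distance inequalities characterize, up to $\varepsilon$ and enlargement of the space, the bounded families of points at which convex gradient curves reach successive levels. As a consequence, one convex function, or one pair of convex sets, reproduces the successive products of any infinite sequence of nonexpansive self-mappings of a bounded set, up to isometries and $\varepsilon$. Finally, for finitely many starting points with distinct nonzero displacements, we determine exactly which limits can be prescribed in a larger Euclidean space.

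## 1. Introduction

Throughout, $H$ and $X$ are real Hilbert spaces. We write $X\supset H$ when $H$ is a closed subspace of $X$, and then $H^\perp$ is its orthogonal complement in $X$. For a nonempty closed convex set $C$, the metric projection is $P_C$ and the distance function is $d_C$. A mapping $T$ is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ is its fixed point set. A nonexpansive $Q:H\to H$ with $Q^2=Q$ is a *nonexpansive retraction*. Its range $F(Q)$ is closed and convex [1].

Let $\Gamma(X)$ be the class of differentiable convex functions $h:X\to[0,\infty)$ with $1$-Lipschitz gradient such that $\Theta(h):=h^{-1}(0)$ is nonempty. We recall four classical methods.

(1) The proximal point algorithm [2] iterates

$$J_h=(I+\nabla h)^{-1}. \tag{1.1}$$

This is the resolvent of the equilibrium problem with bifunction $h(y)-h(x)$.

(2) The gradient method iterates $I-\nabla h$.

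(3) The method of steepest descent [3] follows the solution $x(t)=\Phi_t x$ of

$$\dot x(t)=-\nabla h(x(t)),\qquad x(0)=x. \tag{1.2}$$

(4) The method of alternating projections [4] iterates $P_{C_1}P_{C_2}$, where $C_1\cap C_2\ne\emptyset$.

For infinitely many mappings one uses the following construction.

*Definition 1.1* (see [5]). Given nonexpansive mappings $T_1,T_2,\dots$ and numbers $\mu_1,\mu_2,\dots$ in $(0,1)$, set

$$U_{n,n+1}=I,\qquad U_{n,k}=\mu_kT_kU_{n,k+1}+(1-\mu_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}. \tag{1.3}$$

The pointwise limit $W$ of $W_n$, when it exists, is the *$W$-mapping* of the family.

Each of the methods (1)–(4) converges weakly, from a starting point $x$, to some point $Qx$ of the solution set $\Theta$. We call $Q$ the *limit map*, and we denote the limit map of (1.1) by $L_h$. It is a nonexpansive retraction onto $\Theta$. On any set $D$ of starting points it therefore satisfies

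$$Qx\in\Theta,\qquad \|Qx-Qy\|\le\|x-y\|,\qquad \|Qx-p\|\le\|x-p\|,\qquad \forall x,y\in D,\ p\in\Theta. \tag{1.4}$$

Viscosity methods replace this unspecified solution by a specified one. Following Moudafi [6], Marino and Xu [7] studied

$$x_{n+1}=\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)Tx_n, \tag{1.5}$$

where $f$ is a contraction and $A$ is strongly positive. Under suitable conditions on the parameters, the sequence converges strongly to the point $z=P_\Theta(I-A+\gamma f)z$, where $\Theta=F(T)$. Jaiboon and Kumam [8] combined (1.5) with an equilibrium step, the extragradient step of Korpelevich [9], and the mappings (1.3):

$$\begin{gathered}
F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=P_C(u_n-\lambda_nBu_n),\qquad k_n=\alpha_nu_n+(1-\alpha_n)P_C(u_n-\lambda_nBy_n),\\
x_{n+1}=\epsilon_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\epsilon_nA\big)W_nk_n.
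\end{gathered}\tag{1.6}$$

Their target is the same point $z$ for the common solution set $\Theta$, and their application is the selection of a minimizer of a convex function. The target depends on the problem only through $\Theta$. It is natural to ask what is selected when the viscosity term is absent. In particular, does convex minimization obey any selection law besides (1.4)?

Lemaire [10, 11] asked which solution an iteration selects and described the limit, for a given problem, by an asymptotic variational principle. Baillon [12], Güler [13], and Hundal [14] showed that the methods (3), (1), and (4), respectively, need not converge in norm; see [15] for a recent refinement. Bolte and Pauwels [16] obtained many planar counterexamples by prescribing the level sets of a convex function. Baillon, Combettes, and Cominetti [17] proved that the cycles of periodic projections onto three or more sets have no variational characterization. To our knowledge, the set of possible limit maps has not been determined.

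There are partial converses of two other kinds. A single convex gradient curve is self-contracted [18, 19], and Durand-Cartagena and Lemenant [20] proved that every sufficiently smooth, strongly self-contracted curve in $\mathbb R^d$ is a convex gradient curve. Recently, Goujon [21] and Murari, Furuya, and Schönlieb [22] proved that networks with nonexpansive layers approximate all nonexpansive mappings between Euclidean spaces on compact sets. There the layers vary freely, whereas a limit map comes from repeating one step that fixes every solution.

In this paper, motivated by the selection problem behind [6–8], we show that (1.4) is the only law, provided that $D$ is bounded, the space may be enlarged, and an arbitrarily small error is allowed (Theorem 3.1). This identifies the closure of the limit maps in separable infinite-dimensional spaces (Corollary 3.2). We then characterize entire families of gradient curves in the same sense (Theorem 3.4), and we deduce that one convex function can reproduce infinitely many arbitrary nonexpansive mappings (Corollary 3.6). Section 4 gives an exact criterion for finitely many starting points and treats (1.6) with $\epsilon_n=0$.

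The proof borrows Alexander's continuous contraction in a doubled space [23], Moreau's discretization of a moving convex set [24], and the slowly turning vector that underlies the examples in [12, 14]. It adds two devices. A small, rapidly rotating coordinate makes a contracting motion normal to a family of convex sets. An average of many delayed copies of that motion then makes the sets nested.

## 2. Preliminaries

We first collect some standard facts. The closed convex hull of a set $E$ is written $\overline{\operatorname{co}}\,E$.

**Lemma 2.1** (see [1]). *Let $C=\overline{\operatorname{co}}\,E$ be nonempty.*

1. *A point $u\in C$ equals $P_Cz$ if and only if $\langle z-u,v-u\rangle\le0$ for all $v\in E$.*
2. *The mappings $P_C$ and $I-P_C=\nabla(\frac12d_C^2)$ are nonexpansive.*
3. *Every point of the segment $[z,P_Cz]$ has projection $P_Cz$ onto $C$. The projection of $z$ onto the parallel set $C^r=\{v:d_C(v)\le r\}$ is the point of this segment at distance $\min\{r,d_C(z)\}$ from $P_Cz$.*

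**Lemma 2.2** (see [1, 25]). *Let $h\in\Gamma(X)$.*

1. *The mappings $J_h$, $I-\nabla h$, and $\Phi_t$ $(t>0)$ are nonexpansive, with fixed point set $\Theta(h)$. Moreover,*
$$\|J_hu-J_hv\|^2+\|(u-J_hu)-(v-J_hv)\|^2\le\|u-v\|^2. \tag{2.1}$$
2. *Every $C^1$ curve $\zeta$ satisfies $\|\Phi_t\zeta(0)-\zeta(t)\|\le\int_0^t\|\dot\zeta(s)+\nabla h(\zeta(s))\|\,ds$.*
3. *The value $h(\Phi_tx)$ decreases to $0$, and $\|\Phi_tx-x\|^2\le t\,h(x)$.*

For $\ell>0$, let $\Pi_\ell x$ be the first point of the curve $t\mapsto\Phi_tx$ at which $h\le\ell$. We call $\Pi_\ell$ the *stopping map* at level $\ell$.

**Lemma 2.3.** *The mapping $\Pi_\ell$ is a nonexpansive retraction onto $\{h\le\ell\}$, and $\Pi_{\ell'}\Pi_\ell=\Pi_{\ell'}$ for $0<\ell'\le\ell$.*

*Proof.* A gradient curve stopped at level $\ell$ solves $-\dot x\in\partial(\max\{h,\ell\})(x)$ almost everywhere. The subdifferential is monotone, so the distance between two stopped curves is nonincreasing. The other assertions follow from the definition. □

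**Lemma 2.4** (see [5]). *Let $T_1,T_2,\dots$ be nonexpansive self-mappings of $X$ with a common fixed point, and let $0<\mu_n\le1/2$. Then $U_kx=\lim_nU_{n,k}x$ exists for all $k$ and $x$, and $W=U_1$ satisfies $F(W)=\bigcap_nF(T_n)$.*

Passing to the limit in (1.3), we see that each $U_k$ is nonexpansive, fixes the common fixed points, and satisfies

$$U_k=\mu_kT_kU_{k+1}+(1-\mu_k)I. \tag{2.2}$$

Now let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $X$ with nonempty intersection $\Theta$, and write $P_j=P_{K_j}$. Take weights with $\delta_0=1$, $\delta_1=1/4$, and $0<\delta_{j+1}\le\delta_j/2$. Put

$$h=\frac12\sum_{j=1}^\infty\delta_jd_{K_j}^2,\qquad\text{so that}\qquad\nabla h=\sum_{j=1}^\infty\delta_j(I-P_j). \tag{2.3}$$

Then $h\in\Gamma(X)$ and $\Theta(h)=\Theta$. Let $W$ be the $W$-mapping of $P_1,P_2,\dots$ with $\mu_j=\delta_j/\delta_{j-1}$. By a *basic step* we mean any of the mappings

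$$M=J_h,\qquad M=I-\nabla h,\qquad M=\Phi_1,\qquad M=W. \tag{2.4}$$

Each is nonexpansive, with fixed point set $\Theta$.

*Remark 2.5.* Every statement about basic steps also applies to alternating projections, by Pierra's product construction [26]. Put $\omega=1-\sum_{j\ge1}\delta_j>0$. Let $Y$ be the Hilbert space of sequences $(z_0,z_1,\dots)$ in $X$ with finite squared norm $\omega\|z_0\|^2+\sum_{j\ge1}\delta_j\|z_j\|^2$. Identify $X$ with the constant sequences, and let $E=\{z\in Y:z_j\in K_j\text{ for all }j\ge1\}$. Then $E$ is closed and convex, $X\cap E=\Theta$, and $P_XP_E=I-\nabla h$ on $X$.

The next lemma shows that rapidly decreasing weights make a basic step perform the projections one after another.

**Lemma 2.6.** *For $R,\varepsilon>0$ there are weights $\delta_j$ as above, integers $0<k_1<k_2<\cdots$, and levels $\ell_1>\ell_2>\cdots>0$, depending only on $R$ and $\varepsilon$, with the following properties for every nested sequence $\{K_j\}$ as above and every basic step $M$.*

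1. *If $d_\Theta(x)\le R$ and $x_j=P_j\cdots P_1x$, then for all $j\ge1$*
$$\|M^{k_j}x-x_j\|\le\varepsilon,\qquad\|\Pi_{\ell_j}x-x_j\|\le2\varepsilon. \tag{2.5}$$
2. *If $K_\nu=\Theta$ for some $\nu$, then for every $x\in X$ the sequence $M^kx$ converges in norm to a point $M^\infty x\in\Theta$, and*
$$\|M^kx-M^\infty x\|\le2(1-\delta_\nu/2)^kd_\Theta(x). \tag{2.6}$$

*Proof.* (1) Put $K_0=X$ and $x_0=x$, and let $\mathcal B$ be the closed ball of radius $R$ about $P_\Theta x$. For $z\in K_{j-1}\cap\mathcal B$, the segment $[z,P_jz]$ lies in $K_{j-1}\cap\mathcal B$. The first $j-1$ terms of (2.3) vanish on it. Hence

$$\|\nabla h(v)-\delta_j(v-P_jz)\|\le R\sum_{l>j}\delta_l\le2R\delta_{j+1},\qquad\forall v\in[z,P_jz]. \tag{2.7}$$

We claim that

$$\big\|Mz-\big(P_jz+\theta(z-P_jz)\big)\big\|\le2R\delta_{j+1} \tag{2.8}$$

for some $\theta\in[0,1-\delta_j/2]$ that does not depend on $z$.

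For $M=I-\nabla h$, take $\theta=1-\delta_j$ and use (2.7). For $M=J_h$, take $\theta=(1+\delta_j)^{-1}$ and $v=P_jz+\theta(z-P_jz)$. Then $\|v+\nabla h(v)-z\|\le2R\delta_{j+1}$, and applying $J_h$ gives (2.8). For $M=\Phi_1$, take $\theta=e^{-\delta_j}$ and apply Lemma 2.2(2) to $\zeta(t)=P_jz+e^{-\delta_jt}(z-P_jz)$.

For $M=W$, note that $U_jz\in K_{j-1}$ by (2.2). By downward induction, $U_kz\in K_{j-1}$ and $U_kz-z=\mu_k(U_{k+1}z-z)$ for $k<j$. Thus $Wz=z+\delta_j(P_jU_{j+1}z-z)$. Since $\|U_{j+1}z-z\|\le2R\mu_{j+1}$, we obtain (2.8) with $\theta=1-\delta_j$.

Apply (2.8) successively at the points $P_jz+\theta^i(z-P_jz)$, all of which have projection $P_jz$. This gives

$$\|M^mz-P_jz\|\le R(1-\delta_j/2)^m+2Rm\delta_{j+1}. \tag{2.9}$$

We now choose the parameters recursively. Given $\delta_j$, take $m_j\ge1$ with $R(1-\delta_j/2)^{m_j}\le2^{-j-1}\varepsilon$, and put $k_j=m_1+\dots+m_j$. Then take $\delta_{j+1}\le\delta_j/2$ so small that

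$$2Rm_j\delta_{j+1}\le2^{-j-1}\varepsilon,\qquad k_jR^2\delta_{j+1}\le\varepsilon^2,$$

and put $\ell_j=R^2\delta_{j+1}$. By (2.9), $\|M^{m_j}x_{j-1}-x_j\|\le2^{-j}\varepsilon$. Since $M$ is nonexpansive, these errors add, and the first inequality of (2.5) follows.

Next, $h(x_j)\le\ell_j$, so $\Pi_{\ell_j}$ fixes $x_j$. If the curve from $x$ stops at a time at least $k_j$, then $\Pi_{\ell_j}x=\Pi_{\ell_j}\Phi_{k_j}x$, which is within $\varepsilon$ of $x_j$. If it stops earlier, Lemma 2.2(3) gives $\|\Phi_{k_j}x-\Pi_{\ell_j}x\|^2\le k_j\ell_j\le\varepsilon^2$. In both cases the second inequality of (2.5) holds.

(2) For $v\in X$ and $p\in\Theta$, Lemma 2.1 gives

$$\langle\nabla h(v),v-p\rangle\ge2h(v)\ge\delta_\nu d_\Theta(v)^2.$$

It follows that $J_h$ multiplies $d_\Theta$ by at most $(1+2\delta_\nu)^{-1/2}$, and $\Phi_1$ by at most $e^{-\delta_\nu}$. The function $d_\Theta$ is convex, no $P_j$ increases it, and it vanishes on the range of $P_\nu$. By (2.3) and (2.2), the mappings $I-\nabla h$ and $W$ therefore multiply it by at most $1-\delta_\nu$. All these factors are at most $1-\delta_\nu/2$. Finally, $M$ fixes $P_\Theta M^kx$, so $\|M^lx-M^kx\|\le2d_\Theta(M^kx)$ for $l\ge k$. This proves (2.6). □

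## 3. Main Results

We first show that every mapping satisfying (1.4) on a bounded set is close to a limit map. The set $C$ below is needed for Theorem 3.4; otherwise one may take $C=H$.

**Theorem 3.1.** *Let $\Theta\subset C$ be nonempty closed convex subsets of a real Hilbert space $H$, let $D$ be a nonempty bounded subset of $C$, let $Q:D\to\Theta$ satisfy (1.4), and let $\varepsilon>0$. Then there are a Hilbert space $X\supset H$, isometric to a finite direct sum of copies of $H$ and $\mathbb R$, and closed convex sets*

$$C+H^\perp\supset K_1\supset K_2\supset\dots\supset K_\nu=\Theta \tag{3.1}$$

*such that*

$$\|P_{K_\nu}\cdots P_{K_1}x-Qx\|\le\varepsilon,\qquad\forall x\in D. \tag{3.2}$$

*Moreover, put $K_j=\Theta$ for $j>\nu$. For suitable weights, the function $h\in\Gamma(X)$ in (2.3) has $\Theta(h)=\Theta$, the iterates of every basic step $M$ converge in norm at a linear rate, and there is an integer $k^*$ such that*

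$$\|M^kx-Qx\|\le2\varepsilon,\qquad\forall x\in D,\ k\ge k^*. \tag{3.3}$$

*Proof.* Fix $R\ge1$ with $\|x\|\le R$ and $\|Qx\|\le R$ on $D$. All numerical parameters below depend only on $R$ and $\varepsilon$. For $x\in D$ put

$$a=\frac{x+Qx}2,\qquad b=\frac{x-Qx}2,$$

and use primes for the corresponding objects of a second point $y\in D$. Condition (1.4) says that

$$\begin{aligned}
4\langle b-b',a-a'\rangle&=\|x-y\|^2-\|Qx-Qy\|^2\ge0,\\
4\langle b,a-p\rangle&=\|x-p\|^2-\|Qx-p\|^2\ge0,\qquad\forall p\in\Theta.
\end{aligned}\tag{3.4}$$

Let $X_1=H\oplus H\oplus(H\oplus\mathbb R)^2$, with $H$ identified with the first summand. The proof has five steps.

*Step 1.* We claim that there are smooth curves $z(\cdot,x):[0,\pi]\to C+H^\perp\subset X_1$ with $\|z(0,x)-x\|\le\varepsilon/4$ and $P_\Theta z(\pi,x)=Qx$, such that

$$\langle\dot z(t,x),v-z(t,x)\rangle\ge0,\qquad\forall v\in\Theta\cup z(t,D). \tag{3.5}$$

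Define two vectors of $H\oplus\mathbb R$ by

$$\xi=(a,1),\qquad\zeta=(b,-\langle a,b\rangle).$$

Then $\|(\xi,\zeta)\|\le2R^2$, and

$$\langle\xi,\zeta'\rangle-\langle\zeta,\xi'\rangle=\langle b+b',a-a'\rangle. \tag{3.6}$$

Let $O_\theta(u,v)=(u\cos\theta-v\sin\theta,\ u\sin\theta+v\cos\theta)$, an orthogonal transformation of $(H\oplus\mathbb R)^2$. Put $\rho=\varepsilon/(8R^2)$ and $\theta(t)=(\cos t)/(2\rho^2)$, and define

$$z(t,x)=\big(a+b\cos t,\ \ b\sin t,\ \ \rho\,O_{\theta(t)}(\xi,\zeta)\big). \tag{3.7}$$

The first two components form Alexander's path [23]. The first lies in $[x,Qx]\subset C$, and the third has norm at most $\varepsilon/4$. This gives the assertions about the range and the endpoints.

We have $\frac{d}{d\theta}O_\theta(\xi,\zeta)=O_\theta(-\zeta,\xi)$ and $\rho^2\dot\theta=-\frac12\sin t$. Also, the third component of (3.7) is orthogonal to its derivative. Using (3.6), we compute

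$$\begin{aligned}
\langle\dot z(t,x),z(t,y)-z(t,x)\rangle
&=\sin t\,\langle b,a-a'\rangle-\tfrac12\sin t\,\langle b+b',a-a'\rangle\\
&=\tfrac12\sin t\,\langle b-b',a-a'\rangle,\\[2pt]
\langle\dot z(t,x),p-z(t,x)\rangle&=\sin t\,\langle b,a-p\rangle,\qquad p\in\Theta.
\end{aligned}\tag{3.8}$$

Both are nonnegative by (3.4), which proves (3.5). We also note that $\|\ddot z\|\le\Lambda$ for a constant $\Lambda=\Lambda(R,\varepsilon)$.

*Step 2.* We claim that there are closed convex sets $C_1,\dots,C_m$ in $X_1$ with $\Theta\subset C_i\subset C+H^\perp$ and $C_m=\Theta$, such that

$$\|P_{C_m}\cdots P_{C_1}x-Qx\|\le\varepsilon/2,\qquad\forall x\in D. \tag{3.9}$$

Choose $m\ge2$ such that $s=\pi/(m-1)$ satisfies $\Lambda\pi s/2\le\varepsilon/4$. Put

$$C_i=\overline{\operatorname{co}}\big(\Theta\cup z(is,D)\big)\quad(1\le i<m),\qquad C_m=\Theta.$$

For $i<m$, inequality (3.5) and Lemma 2.1 show that $P_{C_i}$ maps $z(is,x)-s\dot z(is,x)$ to $z(is,x)$. Taylor's formula then gives

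$$\|P_{C_i}z((i-1)s,x)-z(is,x)\|\le\Lambda s^2/2.$$

These $m-1$ errors sum to at most $\varepsilon/4$. Together with the endpoint properties in Step 1, this proves (3.9).

The sets $C_i$ need not be nested. The next two steps correct this.

*Step 3.* We subdivide the projections and run delayed copies of the resulting orbits. Put $\eta=\varepsilon/2$, and choose an integer $n\ge2$ with

$$n\ge e^4(2Rm)^2/\eta^2. \tag{3.10}$$

Put $N=mn$ and $\tau=2R/n=2Rm/N$. Replace each $C_i$ by the $n$ parallel sets $C_i^{(n-1)\tau},\dots,C_i^\tau,C_i$, and call the resulting list $E_1,\dots,E_N$. Define

$$v_0(x)=x,\qquad v_j(x)=P_{E_j}v_{j-1}(x).$$

All these projections fix $Qx$, so the orbit stays within distance $2R=n\tau$ of every $C_i$. By Lemma 2.1(3), each step has length at most $\tau$, the orbit stays in $C+H^\perp$, and $v_N=P_{C_m}\cdots P_{C_1}$.

The set $E_j$ contains $\Theta$ and $v_j(y)$, and $\|v_{j+i}(y)-v_j(y)\|\le i\tau$. Therefore

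$$\begin{aligned}
\langle v_{j-1}(x)-v_j(x),\,p-v_j(x)\rangle&\le0,&&p\in\Theta,\\
\langle v_{j-1}(x)-v_j(x),\,v_{j+i}(y)-v_j(x)\rangle&\le i\tau^2,&&0\le i\le N-j.
\end{aligned}\tag{3.11}$$

Give $X_1^n$ the inner product $\frac1n\sum_l\langle u_l,u_l'\rangle$, and identify $X_1$ with its diagonal. For $k=cN+j$ with $0\le c<n$ and $0\le j\le N$, put

$$V_k(x)=\big(\underbrace{v_N(x),\dots,v_N(x)}_{c},\ v_j(x),\ x,\dots,x\big). \tag{3.12}$$

The two representations of a multiple of $N$ give the same vector. We have $V_0(x)=x$ and $V_{nN}(x)=v_N(x)$.

Let $k=cN+j$ with $1\le j\le N$. The vectors $V_{k-1}(x)$ and $V_k(x)$ differ only in component $c+1$. That component of $V_{k+i}(y)$ is $v_{j+i}(y)$ if $j+i\le N$, and it is $v_N(y)\in\Theta$ otherwise. Hence (3.11) gives, for $p\in\Theta$ and $k+i\le nN$,

$$\begin{aligned}
\langle V_{k-1}(x)-V_k(x),\,p-V_k(x)\rangle&\le0,\\
\langle V_{k-1}(x)-V_k(x),\,V_{k+i}(y)-V_k(x)\rangle&\le
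\begin{cases}i\tau^2/n,&0\le i\le N,\\0,&i>N.\end{cases}
\end{aligned}\tag{3.13}$$

*Step 4.* We claim that an additional coordinate of norm at most $\eta$ cancels the positive term in (3.13).

Let $r=e^{-1/N^2}$. For $0\le k\le nN$, let $e_k\in L^2(\mathbb R)$ be the function $u\mapsto\exp(-2(u-k)^2/N^2)$ normalized to have norm one. Then $\langle e_k,e_l\rangle=r^{(k-l)^2}$. Put $g_k=\eta r^ke_k$. For $k\ge1$ and $i\ge0$ with $k+i\le nN$,

$$\langle g_{k-1}-g_k,\,g_{k+i}\rangle=-\eta^2r^{2k+i+i^2}(1-r^{2i})\le0. \tag{3.14}$$

In particular, $\langle g_{k-1}-g_k,g_k\rangle=0$. If $i\le N$, then $2k+i+i^2\le4N^2$, because $k\le nN\le N^2$. Also $1-r^{2i}\ge i/N^2$, because $2i/N^2\le1$. By (3.10),

$$\langle g_{k-1}-g_k,\,g_{k+i}-g_k\rangle\le-\frac{\eta^2e^{-4}\,i}{N^2}\le-\frac{i\tau^2}n,\qquad0\le i\le N. \tag{3.15}$$

Let $X=X_1^n\oplus\operatorname{span}\{e_0,\dots,e_{nN}\}$ and $Z_k(x)=(V_k(x),g_k)$. Combining (3.13)–(3.15), we obtain

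$$\langle Z_{k-1}(x)-Z_k(x),\,v-Z_k(x)\rangle\le0,\qquad\forall v\in\Theta\cup\bigcup_{l=k}^{nN}Z_l(D). \tag{3.16}$$

*Step 5.* Finally, we prove (3.1)–(3.3). Put $\nu=nN+1$ and

$$K_k=\overline{\operatorname{co}}\Big(\Theta\cup\bigcup_{l=k}^{nN}Z_l(D)\Big)\quad(1\le k\le nN),\qquad K_\nu=\Theta. \tag{3.17}$$

These sets decrease. The orthogonal projection of $Z_l(x)$ onto $H$ is an average of points of $C$, so (3.1) holds.

By (3.16) and Lemma 2.1, $P_{K_k}Z_{k-1}(x)=Z_k(x)$ for $k\le nN$. Also $P_\Theta Z_{nN}(x)=v_N(x)$. Since $\|Z_0(x)-x\|=\eta$, it follows that

$$\|P_{K_\nu}\cdots P_{K_1}x-v_N(x)\|\le\varepsilon/2.$$

Together with (3.9), this is (3.2).

Take the weights from Lemma 2.6 with radius $2R$, and put $k^*=k_\nu$. Then (3.3) holds for $k=k^*$. It persists for larger $k$ because $M$ is nonexpansive and fixes $Qx$. Linear convergence is (2.6). □

In infinite dimensions, the extra coordinates needed for finitely many starting points can be found inside the space itself.

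**Corollary 3.2.** *Let $H$ be separable and infinite-dimensional. A mapping $Q:H\to H$ is the pointwise limit of a sequence of proximal limit maps $L_{h_k}$, $h_k\in\Gamma(H)$, if and only if it is a nonexpansive retraction. If $Q(H)$ lies in a closed subspace of infinite codimension, one can also require $\Theta(h_k)=Q(H)$ for all $k$.*

*Proof.* Suppose that $L_{h_k}\to Q$ pointwise. Then $Q$ is nonexpansive, and

$$\|L_{h_k}Qx-L_{h_k}x\|=\|L_{h_k}Qx-L_{h_k}L_{h_k}x\|\le\|Qx-L_{h_k}x\|\to0.$$

Hence $Q^2=Q$.

Conversely, let $D$ consist of the first $k$ points of a dense sequence. Take $\Theta=\overline{\operatorname{co}}\,Q(D)$, or $\Theta=Q(H)$ under the additional assumption. The closed span $H_0$ of $D\cup\Theta$ has infinite codimension. Apply Theorem 3.1 in $H_0$ with $\varepsilon=1/k$. The resulting space $X$ is separable, so it embeds in $H$ by a linear isometry fixing $H_0$. We may thus regard the $K_j$ as subsets of $H$. Lemma 2.6, applied in $H$, gives $h_k\in\Gamma(H)$ with $\Theta(h_k)=\Theta$ and $\|L_{h_k}x-Qx\|\le2/k$ on $D$. All the mappings are nonexpansive, so convergence on the dense sequence implies convergence everywhere. □

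*Remark 3.3.* Corollary 3.2 fails in every $\mathbb R^d$, $d\ge1$. Let $Qx=(|x_1|,x_2,\dots,x_d)$ and $u=(1,0,\dots,0)$, and suppose that $L_{h_k}\to Q$. The convex set $\Theta(h_k)$ contains the images under $L_{h_k}$ of the vertices of a small cube about $u$. For large $k$ it therefore contains a fixed ball about $u$. Since $L_{h_k}(-u)\to u$, some proximal iterate of $-u$ then lies in $\Theta(h_k)$. But $J_{h_k}$ is injective and fixes $\Theta(h_k)$, so $-u\in\Theta(h_k)$. This gives $L_{h_k}(-u)=-u$, a contradiction.

We next pass from limits to entire families of gradient curves.

**Theorem 3.4.** *Let $D$ be a nonempty bounded subset of a real Hilbert space $H$, let $Q_0=I$, and let $Q_1,Q_2,\ldots:D\to H$ be uniformly bounded mappings. The following are equivalent.*

(i) *For all $x,y\in D$ and $m\ge n\ge1$,*

$$\|Q_nx-Q_ny\|\le\|Q_{n-1}x-Q_{n-1}y\|,\qquad\|Q_nx-Q_my\|\le\|Q_{n-1}x-Q_my\|. \tag{3.18}$$

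(ii) *For every $\varepsilon>0$ there are a Hilbert space $X\supset H$, a function $h\in\Gamma(X)$, and levels $\ell_1>\ell_2>\dots>0$ such that*

$$\|\Pi_{\ell_n}x-Q_nx\|\le\varepsilon,\qquad\forall x\in D,\ n\ge1. \tag{3.19}$$

*If (i) holds, then $h$ can be taken of the form (2.3), with*

$$\Theta(h)=\bigcap_n\overline{\operatorname{co}}\bigcup_{m\ge n}Q_m(D),$$

*and there are integers $k_1<k_2<\cdots$ such that every basic step $M$ satisfies*

$$\|M^{k_n}x-Q_nx\|\le\varepsilon,\qquad\forall x\in D,\ n\ge1. \tag{3.20}$$

*Proof.* Assume (ii), and put $\Pi_{\ell_0}=I$. By Lemma 2.3, $\Pi_{\ell_n}$ is nonexpansive, maps $\Pi_{\ell_{n-1}}x$ to $\Pi_{\ell_n}x$, and fixes $\Pi_{\ell_m}y$ for $m\ge n$. Thus the stopping maps satisfy (3.18). Letting $\varepsilon\to0$ gives (i).

Assume (i), and put $\Theta_n=\overline{\operatorname{co}}\bigcup_{m\ge n}Q_m(D)$ for $n\ge0$. These sets decrease and are weakly compact, so their intersection $\Theta$ is nonempty. By the first inequality in (3.18), the rule $Q_{n-1}x\mapsto Q_nx$ defines a nonexpansive mapping of $Q_{n-1}(D)$ into $\Theta_n$. The set of $p$ with $\|Q_nx-p\|\le\|Q_{n-1}x-p\|$ is closed and convex, so by the second inequality it contains $\Theta_n$. The mapping therefore satisfies (1.4) with solution set $\Theta_n$.

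Apply Theorem 3.1 to it, with $C=\Theta_{n-1}$ and accuracy $2^{-n}\varepsilon/3$. We obtain a space $H\oplus Y_n$ and sets

$$\Theta_{n-1}+Y_n\supset K_{n,1}\supset\dots\supset K_{n,\nu_n}=\Theta_n.$$

In $X=H\oplus Y_1\oplus Y_2\oplus\cdots$ define

$$\widetilde K_{n,j}=\{(u,w_1,w_2,\dots):\ w_1=\dots=w_{n-1}=0,\ (u,w_n)\in K_{n,j}\}. \tag{3.21}$$

The last set of block $n$ is given by $u\in\Theta_n$ and $w_1=\dots=w_n=0$, so it contains the first set of block $n+1$. In lexicographic order, the sets (3.21) thus form a single decreasing sequence with intersection $\Theta$.

On $H\oplus Y_n$, the projections onto $\widetilde K_{n,j}$ and $K_{n,j}$ agree. Hence block $n$ maps $Q_{n-1}x$ to within $2^{-n}\varepsilon/3$ of $Q_nx$. By nonexpansiveness, the first $n$ blocks map $x$ to within $\varepsilon/3$ of $Q_nx$.

Apply Lemma 2.6 with $R=1+\operatorname{diam}\Theta_0$ and accuracy $\varepsilon/3$. Keeping only the integers and levels that belong to the ends of the blocks, we obtain (3.19) and (3.20). □

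When $D$ is a single point, (3.18) is the definition of a self-contracted sequence.

**Corollary 3.5.** *Let $\{y_n\}_{n\ge0}$ be a bounded sequence in $H$ with $\|y_n-y_m\|\le\|y_{n-1}-y_m\|$ for $m\ge n\ge1$, and let $\varepsilon>0$. Then there are $X\supset H$, $h\in\Gamma(X)$, and integers $k_1<k_2<\cdots$ such that $\|\Phi_{k_n}y_0-y_n\|\le\varepsilon$ and $\|J_h^{k_n}y_0-y_n\|\le\varepsilon$ for all $n\ge1$.*

*Proof.* Take $D=\{y_0\}$ and $Q_ny_0=y_n$ in Theorem 3.4. □

If the position of $H$ may change with $n$, the second inequality in (3.18) can always be arranged.

**Corollary 3.6.** *Let $T_1,T_2,\dots$ be nonexpansive self-mappings of a nonempty bounded set $D\subset H$, and let $\varepsilon>0$. Then there are a Hilbert space $X$, a function $h\in\Gamma(X)$ of the form (2.3) with $\Theta(h)=\{0\}$, affine isometric embeddings $\iota_n:H\to X$ $(n\ge0)$, and integers $k_1<k_2<\cdots$ such that every basic step $M$ satisfies*

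$$\|M^{k_n}\iota_0x-\iota_nT_n\cdots T_1x\|\le\varepsilon,\qquad\forall x\in D,\ n\ge1. \tag{3.22}$$

*Proof.* Fix $a_0\in D$, and put $a_n=T_na_{n-1}$ and $R=1+\operatorname{diam}D$. In $\ell^2(H\oplus\mathbb R)$, let $\iota_nu$ have the entry $(u-a_n,R)$ in place $n$ and zero elsewhere. On $\iota_0(D)$ define $Q_n\iota_0x=\iota_nT_n\cdots T_1x$.

These mappings are uniformly bounded and satisfy the first inequality in (3.18). For $u,v\in\iota_0(D)$ and $m\ge n$ we have

$$\|Q_nu\|\le\|Q_{n-1}u\|,\qquad\langle Q_{n-1}u,Q_mv\rangle=0,\qquad\langle Q_nu,Q_mv\rangle\ge0,$$

the last by the choice of $R$. Expanding the squares gives the second inequality. Every vector of $\overline{\operatorname{co}}\bigcup_{m\ge n}Q_m(\iota_0(D))$ vanishes before place $n$, so the intersection of these sets is $\{0\}$. Theorem 3.4 now applies. □

By Remark 2.5, (3.22) also holds for alternating projections between a closed subspace and a closed convex set. For $\varepsilon<R$, the orbits in (3.22) do not converge in norm to the unique solution $0$. Thus the case $T_n=I$ already recovers the failures of strong convergence found in [12–14].

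## 4. Application to the Selection of Minimizers

We now consider the problem

$$\min_{x\in X}h(x),\qquad h\in\Gamma(X), \tag{4.1}$$

and ask which minimizers can be assigned exactly to finitely many starting points.

**Theorem 4.1.** *Let $x_1,\dots,x_l,q_1,\dots,q_l\in\mathbb R^d$, and assume that the displacements $x_i-q_i$ are nonzero and pairwise distinct. The following are equivalent.*

(i) *There are a finite-dimensional Hilbert space $X\supset\mathbb R^d$ and $h\in\Gamma(X)$ such that the proximal point algorithm started at $x_i$ converges to $q_i$ for every $i$.*

(ii) *For all $i\ne j$,*

$$\|q_i-q_j\|<\min\{\|x_i-x_j\|,\ \|x_i-q_j\|\}. \tag{4.2}$$

*Proof.* Assume (i). Suppose that $\|L_hu-L_hv\|=\|u-v\|$. Then the nonincreasing sequence $\|J_h^ku-J_h^kv\|$ is constant. By (2.1), $J_h^ku-J_h^kv=u-v$ for all $k$, so

$$u-L_hu=v-L_hv. \tag{4.3}$$

The assumption on the displacements excludes (4.3) for the pairs $(x_i,x_j)$ and $(x_i,q_j)$. Since $L_h$ is nonexpansive and fixes $q_j$, this proves (4.2).

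Assume (ii). Choose $\varepsilon>0$ such that (4.2) remains true when $q=(q_1,\dots,q_l)$ is replaced by any element of

$$\Omega=\{s\in(\mathbb R^d)^l:\ \|s_i-q_i\|\le2\varepsilon\text{ for all }i\}.$$

For $s\in\Omega$, the mapping $x_i\mapsto s_i$ satisfies (1.4) with $\Theta=\operatorname{co}\{s_1,\dots,s_l\}$. Carry out the construction of Theorem 3.1 with $C=\mathbb R^d$ and one value of $R$ for all $s\in\Omega$. The finite-dimensional space $X$, all numerical parameters, and the weights are then independent of $s$. Call the resulting function $h_s$, and put

$$\Psi(s)=(L_{h_s}x_1,\dots,L_{h_s}x_l)\in(\mathbb R^d)^l.$$

By (3.3), $\|\Psi_i(s)-s_i\|\le2\varepsilon$ for all $i$.

We check that $\Psi$ is continuous. The sets $C_i$ of Step 2 are convex hulls of finite lists of points that depend continuously on $s$. They and their parallel sets therefore vary continuously in the Hausdorff metric. In a Euclidean space, $P_Kz$ is jointly continuous in the compact convex set $K$ and the point $z$. Hence the points $v_j(x_i)$, the sets (3.17), and $\nabla h_s(z)$ depend continuously on $s$. With $v=J_{h_s}z$ we have

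$$\|J_{h_{s'}}z-J_{h_s}z\|\le\|\nabla h_{s'}(v)-\nabla h_s(v)\|,$$

so every iterate $J_{h_s}^kx_i$ is continuous in $s$. By (2.6), these iterates converge uniformly on $\Omega$. Thus $\Psi$ is continuous.

The mapping $s\mapsto q+s-\Psi(s)$ sends $\Omega$ continuously into itself. Brouwer's theorem gives $s\in\Omega$ with $\Psi(s)=q$, which is (i). □

*Example 4.2.* In $\mathbb R^2$, let $\Theta=[-\frac12,\frac12]\times\{0\}$, $D=[-\frac12,\frac12]\times\{1\}$, and $Q(a,1)=(-a,0)$. Condition (1.4) holds because $(a+p)^2\le(a-p)^2+1$ for $|a|,|p|\le\frac12$. By Theorem 3.1, the proximal point algorithm in a larger Euclidean space can reverse the segment with arbitrarily small error. A limit map therefore need not be monotone. By (4.3), an exact reversal is impossible, so the error in Theorem 3.1 cannot be removed in general.

We finally return to the scheme (1.6). Take $C=X$, $F(x,y)=g(y)-g(x)$, $B=\nabla g$, $T_n=I$, and $\epsilon_n=0$. The scheme becomes

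$$\begin{gathered}
u_n=(I+r_n\nabla g)^{-1}x_n,\qquad y_n=u_n-\lambda_n\nabla g(u_n),\\
x_{n+1}=\beta_nx_n+(1-\beta_n)\big(u_n-(1-\alpha_n)\lambda_n\nabla g(y_n)\big).
\end{gathered}\tag{4.4}$$

We allow $r_n=0$, so that (4.4) includes the extragradient method.

**Corollary 4.3.** *Let $\Theta$, $D$, and $Q$ be as in Theorem 3.1, and let $\varepsilon,c>0$. There are $X\supset H$ and $g\in\Gamma(X)$ with $\Theta(g)=\Theta$ that have the following property. Suppose that*

(i) *$\alpha_n,\beta_n\in[0,1]$ and $r_n,\lambda_n\in[0,c]$;*

(ii) *$\sum_n\sigma_n=\infty$, where $\sigma_n=(1-\beta_n)\big(r_n+(1-\alpha_n)\lambda_n\big)$.*

*Then, for every $x_1\in D$, the sequence (4.4) satisfies $\|x_n-Qx_1\|\le\varepsilon$ for all large $n$.*

*Proof.* By Theorem 3.1, there are $h$ with $\Theta(h)=\Theta$ and $t^*>0$ such that $\|\Phi_tx-Qx\|\le\varepsilon/2$ for $x\in D$ and $t\ge t^*$. Let $R$ be as in that proof. Put $g=\kappa h$, where $0<\kappa\le1$ satisfies

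$$\kappa c\le1,\qquad6Rc\kappa(t^*+2)\le\varepsilon/2.$$

Let $p=Qx_1$. The resolvent step and the gradient step do not increase the distance to $p$. The extragradient inequality [9] gives

$$\|u_n-\lambda_n\nabla g(y_n)-p\|^2\le\|u_n-p\|^2-(1-\kappa^2\lambda_n^2)\|u_n-y_n\|^2.$$

Thus $\|x_n-p\|$ is nonincreasing. The points $x_n$, $u_n$, $y_n$, and $\Phi_tx_n$ all lie within $2R$ of $p$, where $\|\nabla h\|\le2R$. In particular, $u_n$ and $y_n$ lie within $4Rc\kappa$ of $x_n$.

Put $s_n=\kappa\sigma_n\le2c\kappa\le2$. Since $u_n=x_n-r_n\nabla g(u_n)$, we obtain

$$\|x_{n+1}-x_n+s_n\nabla h(x_n)\|\le4Rc\kappa s_n,\qquad
\|\Phi_{s_n}x_n-x_n+s_n\nabla h(x_n)\|\le Rs_n^2\le2Rc\kappa s_n.$$

The flow is nonexpansive, so with $t_n=s_1+\dots+s_n$ it follows that

$$\|x_{n+1}-\Phi_{t_n}x_1\|\le6Rc\kappa t_n. \tag{4.5}$$

At the first $n$ with $t_n\ge t^*$ we have $t_n\le t^*+2$, and (4.5) gives $\|x_{n+1}-p\|\le\varepsilon$. This bound persists because $\|x_n-p\|$ is nonincreasing. □
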